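# On the Price of Sharing a Model in Personalized Federated Learning: The Exact Trade-off Between Global and Personalized Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract**—In personalized federated learning (PFL), the shared model has two jobs. Some clients deploy it unchanged, and the others use it as an anchor for personalization. Zhu et al. designed FLAME to do both jobs well. We determine how well both can be done under arbitrary heterogeneity. Let the losses be $L$-smooth, let $\lambda$ be the regularization parameter, and put $\kappa=1+L/\lambda$. For quadratic losses, one model can be guaranteed to lie within a factor $a$ of the best global model and a factor $b$ of the best anchor if and only if $\operatorname{arcosh}\sqrt a+\operatorname{arcosh}\sqrt b\ge\log\kappa$. The objective of FLAME attains the balanced point of this frontier exactly. More generally, we characterize every guarantee that $K$ shared models can give across all strengths of personalization. The best uniform factor is $((1+Z_K)/(1-Z_K))^2$, where $Z_K$ is a Zolotarev number. It is attained by $K$ runs of ADMM, combined with weights that do not depend on the data. For general smooth losses, convex or not, the law is different: for fixed $K$, the best factor has order $\kappa^{2/(K+1)}$. Both lower bounds extend to Lipschitz decoders with a comparable number of parameters.

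**Index Terms**—Federated learning, personalization, Moreau envelope, heterogeneity, ADMM, lower bounds, Zolotarev numbers.

## I. Introduction

Federated learning (FL) trains a global model on data held by many clients [2]. When the clients differ, PFL lets each of them adapt that model. A common rule minimizes the local loss plus a quadratic penalty centered at the shared model [3], [4]. The appropriate penalty depends on how much data a client has, and a client with no data must use the shared model itself.

Zhu et al. [1] argue that PFL should therefore be judged on both models. In their experiments, personalized models win under label skew, while the global model usually wins under other kinds of skew. They propose FLAME, which trains both by the alternating direction method of multipliers (ADMM). Jiang et al. [6] had earlier observed that optimizing global accuracy can harm personalization.

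However, it is not known to what extent the two goals are compatible. The linear model analyzed in [1] cannot show a conflict, because its clients share one Hessian, and then the best global model is also the best anchor. In linear regression, a conflict needs clients that differ both in curvature and in their optima, a form of the *hybrid skew* that [1] emphasizes. Three questions follow. How much must one shared model lose? Which training objective loses least? How quickly does the loss disappear if the server keeps more than one model?

We answer these questions by comparison with an oracle that retrains the anchor for each strength of personalization. No bound on heterogeneity is assumed. Our contributions are the following.

- For quadratic losses, we characterize all guarantees achievable with $K$ shared models (Theorem 1). An explicit method, FedSpan, attains each of them.
- We obtain the exact frontier for one model and show that the objective of FLAME is minimax optimal. A factor $1+\varepsilon$ at all strengths takes $\Theta(\log\kappa\,\log(1/\varepsilon))$ models (Theorem 2).
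- For general smooth losses, we find the sharp exponent $2/(K+1)$, against $1/K$ for quadratics (Theorem 3).
- We extend the lower bounds to nonlinear decoders, such as hypernetworks (Theorem 4).

Section II reviews related work and Section III gives preliminaries. Section IV formulates the problem and presents FedSpan. Section V states the results, and Section VI concludes. The proofs are in the appendices.

## II. Related Work

**Global and personalized objectives.** Ditto [4] personalizes around the best global model. Meta-learning methods [5], [7] minimize the loss after adaptation. pFedMe [3] and FLAME [1] minimize an average of Moreau envelopes. For quadratic losses, Charles and Konečný [8] bound the distance between the minimizers of such surrogate objectives and of the global loss. Collins et al. [9] identify when meta-learning beats joint training, and Cheng et al. [10] compare these methods in an asymptotic linear model. These works compare particular methods. Our lower bounds concern every shared model.

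**Several shared models.** Mixtures [11], small sets of server models [12], model merging [13] and hypernetworks [14] all use more than one model to cover differences between clients. We ask how many are needed to cover different strengths of personalization.

**Solution paths and rational approximation.** Giesen et al. [15] study piecewise constant approximation of solution paths. Exponential convergence from a few sampled solutions is known for reduced bases [16] and for rational Krylov methods with Zolotarev shifts [17]. Moussa [18] finds the optimal low-rank approximation of the Cauchy kernel in relative error. Our interpolation formula and alternation argument are in this tradition. For $K=1$, our quadratic upper bound is the Kantorovich inequality, familiar from weighted least squares [21].

***Remarks.*** 1) We know of no earlier sharp limit on serving global and personalized clients together. 2) The approximation results above do not give the exact loss ratio when the models and their combination may depend on the instance. 3) Theorem 3 shows that quadratic analyses do not predict the answer for other convex losses.

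## III. Preliminaries

### A. Notations

| Notation | Description |
|---|---|
| $f_i,\ \alpha_i$ | Loss and weight of client $i\in[m]$ |
| $x=1+L/\lambda$, $\ z=x^2$ | Personalization level and its square |
| $\kappa>1$ | Largest level of interest |
| $G,\ P_x,\ F_x$ | Global loss, personalized loss, envelope objective |
| $K$ | Number of shared models |

### B. Federated Learning

A *population* consists of finitely many losses $f_i:\mathbb R^d\to[0,\infty)$ with weights $\alpha_i>0$. Its global loss is $G(w)=\sum_i\alpha_if_i(w)$. We study ratios of losses, so the normalization of the weights is irrelevant.

### C. Moreau Envelope

At level $x=1+L/\lambda$, client $i$ turns an anchor $w$ into a personalized model

$$\theta_i^x(w)\in\operatorname*{argmin}_\theta\Big\{f_i(\theta)+\frac\lambda2\|\theta-w\|^2\Big\},$$

with ties broken arbitrarily. The minimum value is the Moreau envelope $F_{i,x}(w)$. Put

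$$P_x(w)=\sum_i\alpha_if_i(\theta_i^x(w)),\qquad F_x(w)=\sum_i\alpha_iF_{i,x}(w),\qquad P_x^*=\inf_wP_x(w).$$

Level $x=1$ means no personalization, so $P_1=F_1=G$.

**Proposition 1.** *Let the $f_i$ be nonnegative and $L$-smooth, and let $1\le x<y$. The following hold for each client, and hence for the weighted sums:*

$$P_x\le F_x\le xP_x,\qquad F_y\le F_x\le\frac yxF_y,\qquad P_y\le P_x. \tag{1}$$

### D. Zolotarev Numbers

For *nodes* $x_1,\dots,x_K>0$, define

$$B(x)=\prod_{k=1}^K\frac{x-x_k}{x+x_k},\qquad Z_K=\min_{x_1,\dots,x_K}\ \max_{1\le x\le\kappa}B(x)^2 .$$

**Proposition 2** (classical; see [19], [20]). *The minimum is attained at $x_k=\kappa\operatorname{dn}\big((2k-1)\mathbf K/(2K)\big)$. Here the Jacobi function $\operatorname{dn}$ and the complete elliptic integral $\mathbf K$ have modulus $\sqrt{1-\kappa^{-2}}$. Moreover,*

$$e^{-\pi^2K/\log\kappa}\le Z_K\le4e^{-\pi^2K/\log(4\kappa)}.$$

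## IV. Proposed FedSpan

### A. Problem Formulation

The server stores $K$ models. Once a level has been chosen, the clients personalize around an affine combination of them.

**Definition 1.** Let $E\subset[1,\infty)$ be a set of levels. A profile $r:E\to(1,\infty)$ is *$K$-achievable* for a class of populations if the following holds. For every population in the class, in every dimension, there are $w_1,\dots,w_K$ such that for each $x\in E$,

$$P_x(w)\le r(x)P_x^*\quad\text{for some }w\in\operatorname{aff}\{w_1,\dots,w_K\}.$$

The *price* $\mathrm{Price}_K$ of the class is the infimum of the constants that are $K$-achievable on $[1,\kappa]$.

The models and their combination may depend on the whole population. Lower bounds therefore hold for every algorithm, whatever its computation and communication.

### B. Algorithmic Design

Fix distinct nodes $x_k\ge1$ and put $z_k=x_k^2$. Define polynomials $u,v,q$ of degrees $K,K-1,K$ by

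$$\prod_{k=1}^K(x+x_k)^2=u(x^2)+x\,v(x^2),\qquad q(z)=\prod_{k=1}^K(z-z_k).$$

Multiplying the first identity by its value at $-x$ gives

$$u(z)^2-z\,v(z)^2=q(z)^2. \tag{2}$$

FedSpan uses the weights

$$c_k(x)=\frac{v(z_k)}{v(z)}\prod_{l\ne k}\frac{z-z_l}{z_k-z_l},\qquad z=x^2. \tag{3}$$

They sum to one because $\deg v=K-1$.

> **Algorithm 1: FedSpan (quadratic losses)**
>
> **Input:** nodes $x_1,\dots,x_K$ and a penalty $\rho>0$.
>
> **Training.** For each $k$ in parallel, repeat:
> 1. Client $i$ sets $w_{ik}$ to the minimizer over $w$ of $\alpha_if_i(\theta_i^{x_k}(w))+\langle\pi_{ik},w\rangle+\frac\rho2\|w-w_k\|^2$.
> 2. The server sets $w_k=\frac1m\sum_i(w_{ik}+\pi_{ik}/\rho)$.
> 3. Client $i$ adds $\rho(w_{ik}-w_k)$ to $\pi_{ik}$.
>
> **Deployment at level $x$.** Client $i$ uses $\theta_i^x\big(\sum_kc_k(x)w_k\big)$.

Each run is two-block ADMM on a convex quadratic consensus problem. Thus $w_k$ converges to a minimizer of $P_{x_k}$ for every $\rho>0$ [22]. Our guarantees concern these limits.

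### C. Connections with Existing Work

With $K=1$, the node $x_1=1$ gives the objective of Ditto. The node $x_1=\kappa$ gives implicit meta-learning [5], with $f_i$ as both inner and outer loss. FLAME and pFedMe minimize $F_\kappa$.

Along an eigenvector of a client's Hessian with eigenvalue $hL$, the objectives $G$, $F_\kappa$ and $P_\kappa$ weight the loss by

$$1,\qquad(1-h+h\kappa)^{-1},\qquad(1-h+h\kappa)^{-2}.$$

The envelope thus uses the geometric mean of the global and personalized weights.

## V. Theoretical Analysis

### A. Main Assumptions

**Assumption 1.** Each $f_i$ is nonnegative with $L$-Lipschitz gradient, and $G$ is coercive.

We call these populations *smooth*. The *convex* and *quadratic* classes are the subclasses in which every $f_i$ is convex or quadratic. The quadratic class includes linear regression with different designs, sample sizes, noise levels and regression vectors.

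### B. The Exact Trade-off

For given nodes, $B(x)^2=(u-xv)/(u+xv)$ with $u,v$ evaluated at $z=x^2$. Hence, by (2),

$$R(x):=\Big(\frac{1+B(x)^2}{1-B(x)^2}\Big)^2=1+\frac{q(z)^2}{z\,v(z)^2}. \tag{4}$$

Two lemmas show that $R$ is both a guarantee and a barrier.

**Lemma 1** (Interpolation).

a) *Let $J_z(w)=c+\sum_\nu e_\nu(w)^2/(1-g_\nu+g_\nu z)$ be a finite sum, with $c\ge0$, affine functions $e_\nu$, and $g_\nu\in[0,1]$. If each $w_k$ minimizes $J_{z_k}$, then $J_z(\sum_kc_k(x)w_k)\le R(x)\min J_z$.*

b) *For every quadratic population and every $x\ge1$, FedSpan satisfies $P_x(\sum_kc_k(x)w_k)\le R(x)P_x^*$.*

**Lemma 2** (Hard population). *Let $1\le\xi_0<x_1<\xi_1<\dots<x_K<\xi_K$, and let $r_j<R(\xi_j)$ for each $j$. There is a population of two quadratic clients in $\mathbb R^K$ such that any points $a_0,\dots,a_K$ with $P_{\xi_j}(a_j)\le r_jP_{\xi_j}^*$ are affinely independent.*

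In particular, the affine hull of $K$ models cannot contain such points.

**Theorem 1.** *Let $E\subset[1,\infty)$ be compact and let $r:E\to(1,\infty)$ be continuous. The following are equivalent.*

a) *The profile $r$ is $K$-achievable for the quadratic class.*

b) *There are nodes $x_1,\dots,x_K>0$ with $R\le r$ on $E$.*

c) *FedSpan achieves $r$, with nodes that depend only on $E$, $r$ and $K$.*

Thus adapting the models and the combination weights to the data does not improve any worst-case guarantee.

**Theorem 2.** *For the quadratic class, the following hold.*

a) $\displaystyle\mathrm{Price}_K=\Big(\frac{1+Z_K}{1-Z_K}\Big)^2$.

b) *We have $\kappa^{1/K}/(4K^2)\le\mathrm{Price}_K\le\kappa^{1/K}$. For $\kappa\ge2$ and $0<\varepsilon\le1/2$, the least $K$ with $\mathrm{Price}_K\le1+\varepsilon$ is $\Theta(\log\kappa\,\log(1/\varepsilon))$.*

c) *One model can guarantee factors $a>1$ for $G$ and $b>1$ for $P_\kappa$ if and only if*

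$$\operatorname{arcosh}\sqrt a+\operatorname{arcosh}\sqrt b\ge\log\kappa .$$

d) *Every minimizer of the FLAME objective $F_\kappa$ is within the factor $\mathrm{Price}_1=(1+\kappa)^2/(4\kappa)$ at all levels in $[1,\kappa]$.*

Ditto and implicit meta-learning lie at the two ends of the frontier in c). Each is optimal for one job and can lose $(1+\kappa^2)^2/(4\kappa^2)$ on the other. For $\kappa=100$, the worst-case factors are as follows.

| Ditto | FLAME | $K=2$ | $K=4$ | $K=8$ |
|---|---|---|---|---|
| 2500.5 | 25.5 | 1.81 | 1.022 | 1.00003 |

Theorem 1 and Theorem 2a)–c) also hold for gradient fine-tuning. For gradient flow of duration $t$, the level is $x=e^{Lt}$. For $t$ gradient steps of size $\eta<1/L$, it is $x=(1-\eta L)^{-t}$, with real $t$ allowed through matrix powers. Appendix A-C gives the justification.

### C. General Smooth Losses

**Theorem 3.**

a) *For both the smooth class and the convex class,*

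$$\frac{\kappa^{2/(K+1)}}{16K^3}\le\mathrm{Price}_K\le\kappa^{2/(K+1)}.$$

*For the upper bound it suffices to select one of the $K$ models at each level.*

b) *For the smooth class, $\mathrm{Price}_1=\kappa$. Every minimizer of $F_\kappa$ achieves this factor.*

c) *For the convex class, every minimizer of $F_\kappa$ is within the factor $\kappa^2/(2\kappa-1)$ for both $G$ and $P_\kappa$.*

For $K\ge2$, general convex losses are polynomially harder than quadratic ones, while dropping convexity does not change the exponent. If $\lambda\ge2L$, part c) puts both models of FLAME within $9/8$ of optimal, however heterogeneous the clients are.

### D. Nonlinear Decoders

A server might store a code and generate the anchor from it by a network. The next result limits all such schemes.

**Theorem 4.** *Let $d>K$ and $n<(K+1)(d-K)$. Let $\mathcal C\subset\mathbb R^n$ be compact, and let $D_x:\mathcal C\to\mathbb R^d$ be Lipschitz for each $x\in[1,\kappa]$. Suppose $1\le r<((1+Z_K)/(1-Z_K))^2$. Then there is a quadratic population, with all optimal anchors in the unit ball, such that every code $c\in\mathcal C$ satisfies*

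$$P_x(D_x(c))>rP_x^*\quad\text{for some }x\in[1,\kappa].$$

*The same holds with a convex population if $1\le r<\kappa^{2/(K+1)}/(16K^3)$.*

FedSpan stores $Kd$ numbers, and $Kd<(K+1)(d-K)$ when $d>K(K+1)$. In that range, no such decoder of the same size has a better worst-case factor on quadratic losses.

### E. Generalization and Fairness

Suppose $f_i=\frac1N\sum_{j=1}^N\ell_{ij}$. Let $\theta_{i,-j}^x(w)$ be the personalized model with the term $\ell_{ij}/N$ removed, and put

$$T_x(w)=\sum_i\frac{\alpha_i}N\sum_j\ell_{ij}\big(\theta_{i,-j}^x(w)\big).$$

For a fixed anchor and i.i.d. samples within each client, $T_x$ is an unbiased estimate of the test loss after personalization on $N-1$ samples. A standard stability argument [24], [25] gives the following.

**Proposition 3.** *If the $\ell_{ij}$ are convex, nonnegative and $L$-smooth, then $P_x\le T_x\le(1+(x-1)/N)^2P_x$.*

Our ratios for convex losses therefore transfer to $T_x$ up to this factor, which is close to one when $N\gg\kappa$.

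**Proposition 4.** *The upper bound of Theorem 3a) remains valid if the weighted sum over clients is replaced throughout by any monotone norm of the vector of client losses.*

This covers fairness criteria such as the worst client's loss and the average loss of the worst-served fraction.

## VI. Conclusion and Future Work

The conflict between global and personalized accuracy has an exact size for quadratic losses and a sharp exponent for general smooth losses. With one shared model, the Moreau envelope objective is the optimal compromise in both classes. With more models, FedSpan is optimal for quadratic losses.

Our results concern exact minimizers and worst-case populations. They do not provide an efficient method for nonconvex losses, or bound the error of estimating anchors from a sample of clients. The exact constants for convex losses, and the effect of Byzantine clients, remain open.

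## Appendix A. Quadratic Losses

### A. Proof of Lemma 1

**a)** For $0<g<1$,

$$\frac{e^2}{1-g+gz}=\min_{y\in\mathbb R}\Big\{\frac{y^2}{1-g}+\frac{(e-y)^2}{gz}\Big\}.$$

Hence $J_z(w)=\min_y\tilde J_z(w,y)$, where $\tilde J_z=A_1+A_2/z$ and $A_1,A_2$ are nonnegative quadratic functions independent of $z$. Each $w_k$ extends to a minimizer $(w_k,y_k)$ of $\tilde J_{z_k}$. Also

$$J_z\Big(\sum_kc_kw_k\Big)\le\tilde J_z\Big(\sum_kc_k(w_k,y_k)\Big),\qquad\min J_z=\min\tilde J_z.$$

It suffices to treat $\tilde J_z$.

Two positive semidefinite matrices can be diagonalized by a common congruence. In suitable linear coordinates, $\tilde J_z$ is therefore a nonnegative constant, depending on $z$, plus one term

$$a(t-t')^2+\frac bz(t-t'')^2,\qquad a,b\ge0,$$

for each coordinate $t$. We prove the bound for each term.

If $ab=0$, either the term vanishes or its minimizer does not depend on $z$. The combination is then exact, since $\sum_kc_k=1$.

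Otherwise put $s=b/a$ and $\Delta=t''-t'$. The term equals

$$\frac{a\Delta^2s}{z+s}+\frac{a(z+s)}z\Big(t-t'-\frac{\Delta s}{z+s}\Big)^2. \tag{5}$$

The function $v(z)/(z+s)$ differs from $v(-s)/(z+s)$ by a polynomial of degree less than $K$. The Lagrange interpolation error of $1/(z+s)$ at the $z_k$ is $q(z)/(q(-s)(z+s))$. Thus (3) gives

$$\frac1{z+s}-\sum_k\frac{c_k(x)}{z_k+s}=\frac{v(-s)\,q(z)}{v(z)\,q(-s)\,(z+s)}.$$

At the combination of the $K$ minimizers, the second summand of (5) therefore equals the first multiplied by

$$\frac{s\,v(-s)^2}{q(-s)^2}\cdot\frac{q(z)^2}{z\,v(z)^2}.$$

By (2), $q(-s)^2=u(-s)^2+s\,v(-s)^2$, so the first factor is at most one. Now (4) gives the claim.

**b)** Diagonalize each client's Hessian. This gives

$$P_x(w)=c+\sum_\nu\omega(h_\nu,z)\,e_\nu(w)^2,\qquad\omega(h,z)=(1-h+h\sqrt z)^{-2}, \tag{6}$$

where $c\ge0$, the $e_\nu$ are affine, and $h_\nu L$ runs over the eigenvalues.

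We use the following characterization of Stieltjes functions [23, Ch. 7]. Suppose a function is holomorphic on $\mathbb C\setminus(-\infty,0]$, is nonnegative on $(0,\infty)$, and has nonpositive imaginary part on the upper half-plane. Then it equals $a+b/z+\int_{(0,\infty)}\sigma(ds)/(z+s)$ for some $a,b\ge0$ and a positive measure $\sigma$. Substituting $g=1/(1+s)$, it equals

$$\int_{[0,1]}\frac{\mu(dg)}{1-g+gz}$$

for a finite positive measure $\mu$.

This applies to $\omega(h,\cdot)$, since $\arg(1-h+h\sqrt z)\in[0,\pi/2)$ on the upper half-plane. By Carathéodory's theorem, $\mu$ can be made finitely supported without changing the values at $z,z_1,\dots,z_K$. At these points (6) has the form required in a). ∎

### B. Proof of Lemma 2

*Step 1: the roots of $u$.* For $y>0$,

$$u(-y^2)+\mathrm iy\,v(-y^2)=e^{\mathrm i\vartheta(y)}\prod_k(y^2+x_k^2),\qquad\vartheta(y)=2\sum_k\arctan(y/x_k).$$

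The angle $\vartheta$ increases from $0$ to $K\pi$, with $\vartheta'>0$. Hence $u$ has $K$ simple negative roots $-s_1,\dots,-s_K$. Differentiating the real part at $y=\sqrt{s_l}$ gives

$$\beta_l:=\frac{v(-s_l)}{u'(-s_l)}=\frac2{\vartheta'(\sqrt{s_l})}>0.$$

By partial fractions, $v(z)/u(z)=\sum_l\beta_l/(z+s_l)$.

*Step 2: an ideal objective.* On $\mathbb R^K$, let

$$J_z(w)=\sum_{l=1}^K\beta_l\Big(\frac{w_l^2}{s_l}+\frac{(w_l-1)^2}z\Big).$$

Here $w_l$ denotes a coordinate. By (5),

$$J_z(w)=\frac{v(z)}{u(z)}+\sum_l\frac{\beta_l(z+s_l)}{s_lz}\Big(w_l-\frac{s_l}{z+s_l}\Big)^2. \tag{7}$$

Put $\zeta_j=\xi_j^2$. We claim that for every affine hyperplane $H$ there is a $j$ with

$$\min_HJ_{\zeta_j}\ge R(\xi_j)\min J_{\zeta_j}. \tag{8}$$

Write $H=\{w:y_0+\sum_ly_lw_l/s_l=0\}$, and define $p$ by

$$y_0+\sum_l\frac{y_l}{z+s_l}=\frac{p(z)}{u(z)}.$$

Then $p$ is a nonzero polynomial of degree at most $K$, and $y_l=p(-s_l)/u'(-s_l)$ for $l\ge1$. Minimizing (7) over $H$ gives

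$$\min_HJ_z-\min J_z=\frac{p(z)^2}{u(z)^2\,S(z)},\qquad S(z)=z\sum_l\frac{y_l^2}{s_l\beta_l(z+s_l)}. \tag{9}$$

Scale the equation of $H$ so that $\max_j|p(\zeta_j)/q(\zeta_j)|=1$. Let $\Lambda_0,\dots,\Lambda_K$ be the Lagrange basis at the $\zeta_j$. For $s>0$, the numbers $\Lambda_j(-s)$ alternate in sign. By interlacing, so do the numbers $q(\zeta_j)$. Hence

$$|p(-s)|\le\sum_j|q(\zeta_j)\Lambda_j(-s)|=|q(-s)|.$$

By (2), $q(-s_l)^2=s_lv(-s_l)^2$. It follows that $y_l^2\le s_l\beta_l^2$, and so $S(z)\le z\,v(z)/u(z)$.

Choose $j$ with $|p(\zeta_j)|=|q(\zeta_j)|$. At $z=\zeta_j$, the excess in (9) is at least

$$\frac{q^2}{z\,u\,v}=(R(\xi_j)-1)\frac vu .$$

This proves (8).

*Step 3: two clients.* Use the Euclidean coordinates $\tilde w_l=\sqrt{\beta_l}\,w_l$. For $0<\delta\le\min_ls_l$, let

$$f_1=\frac L2\sum_l(\tilde w_l-\sqrt{\beta_l})^2,\quad\alpha_1=\delta,\qquad f_2=\frac{\delta L}2\sum_l\frac{\tilde w_l^2}{s_l},\quad\alpha_2=1.$$

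This population satisfies Assumption 1. We have $\omega(1,z)=1/z$, and $\omega(\delta/s_l,z)\to1$ as $\delta\to0$. Hence $2P_{\xi_j}/(\delta LJ_{\zeta_j})\to1$ uniformly in $w$.

For small $\delta$, (8) shows that every hyperplane has a $j$ with $P_{\xi_j}>r_jP_{\xi_j}^*$ throughout it. Any $K+1$ affinely dependent points of $\mathbb R^K$ lie in a hyperplane, so the lemma follows. ∎

### C. Proof of Theorem 1

If $|E|\le K$, choose distinct nodes containing $E$. All three statements then hold. Assume $|E|>K$.

Define $\tau(x)\in(0,1)$ by $((1+\tau^2)/(1-\tau^2))^2=r$. Statement b) says that

$$M:=\min_{x_1,\dots,x_K>0}\ \max_{x\in E}\frac{|B(x)|}{\tau(x)}\le1.$$

The minimum exists, because moving a node to the nearest point of $[\min E,\max E]$ does not increase $|B|$ on $E$. Also $M>0$.

Take minimizing nodes $x_1\le\dots\le x_K$, and let $E^*$ be the compact set where the maximum is attained. It contains no node. We claim that $E^*$ meets each of the intervals $(0,x_1),(x_1,x_2),\dots,(x_K,\infty)$.

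If it misses the first interval, increase $x_1$ slightly. If it misses the last, decrease $x_K$ slightly. Either move decreases $|B|$ near $E^*$.

If it misses $(x_k,x_{k+1})$, which may be empty, replace these nodes by $x_k/(1+\delta)$ and $(1+\delta)x_{k+1}$. Their product $\Pi$ is unchanged and their sum $\Sigma$ increases. Their joint factor in $B$ is

$$\frac{x^2+\Pi-\Sigma x}{x^2+\Pi+\Sigma x},$$

which is positive near $E^*$ and strictly decreases.

In each case a small enough move lowers the maximum, a contradiction. This proves the claim. In particular, the nodes are distinct and at least one.

If $M\le1$, Lemma 1 gives c), and c) implies a). If $M>1$, there are interlacing levels $\xi_j\in E^*$ with $R(\xi_j)>r(\xi_j)$. Lemma 2 then shows that a) fails. ∎

*Other personalization rules.* These proofs use only three properties of $\omega$ in (6): it is a Stieltjes function of $z$, it equals $1/z$ at $h=1$, and it tends to one as $h\to0$. Gradient flow has $\omega=z^{-h}$. Gradient descent has $\omega=z^{-a(h)}$, where $a(h)=\log(1-\eta hL)/\log(1-\eta L)\in[0,1]$. Both have all three properties.

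### D. Proof of Theorem 2

**a)** Apply Theorem 1 to constant profiles on $[1,\kappa]$.

**b)** Put $t_k=\min(x/x_k,x_k/x)$. Then $R(x)^{-1/2}=\tanh(2\sum_k\operatorname{artanh}t_k)$. Since $\tanh$ is increasing and subadditive on $[0,\infty]$,

$$\max_kt_k\le R(x)^{-1/2}\le2\sum_kt_k.$$

The nodes $x_k=\kappa^{(2k-1)/(2K)}$ give $\max_kt_k\ge\kappa^{-1/(2K)}$ throughout $[1,\kappa]$. For any nodes, some $x\in[1,\kappa]$ has $t_k\le\kappa^{-1/(2K)}$ for all $k$. This proves the two bounds. The last assertion follows from $\mathrm{Price}_K-1=4Z_K/(1-Z_K)^2$ and Proposition 2.

**c)** For $K=1$, we have $R(x)=\cosh^2\log(x/x_1)$. Apply Theorem 1 with $E=\{1,\kappa\}$.

**d)** In the notation of (6), $F_\kappa=c+\sum_\nu\tilde e_\nu^2$ with $\tilde e_\nu=e_\nu/\sqrt{1-h_\nu+h_\nu\kappa}$. Moreover, $P_x=c+\sum_\nu\psi_\nu\tilde e_\nu^2$, where

$$\psi_\nu=\frac{1-h_\nu+h_\nu\kappa}{1-h_\nu+h_\nu x}\cdot\frac1{1-h_\nu+h_\nu x}\in\Big[\frac1x,\frac\kappa x\Big].$$

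Choose $g_\nu\in[0,1]$ with $x\psi_\nu/\kappa=1/(1-g_\nu+g_\nu\kappa)$, and put $J_z=\sum_\nu\tilde e_\nu^2/(1-g_\nu+g_\nu z)$. Then $F_\kappa=c+J_1$ and $P_x=c+(\kappa/x)J_\kappa$. Lemma 1a), with $K=1$, $z_1=1$ and $z=\kappa$, gives the factor $(1+\kappa)^2/(4\kappa)$. ∎

## Appendix B. General Smooth Losses

We rescale so that $L=1$. A nonnegative $1$-smooth function satisfies $\|\nabla f\|^2\le2f$, as one gradient step shows.

### A. Proof of Proposition 1

Consider one client. Let $\theta$ be its model at level $y$, and let $g=\nabla f(\theta)$, so that $w-\theta=(y-1)g$. Put $e=f(\theta)-\frac12\|g\|^2\ge0$. Then

$$P_y=e+\tfrac12\|g\|^2,\qquad F_y=e+\tfrac y2\|g\|^2.$$

This gives the first pair of inequalities at every level.

Next, use $\theta+(y/x-1)g$ as a trial point at level $x$. Smoothness gives

$$F_x\le e+\frac{y^2}{2x}\|g\|^2\le\frac yxF_y.$$

The inequality $F_y\le F_x$ holds because the penalty decreases with the level. Finally, multiply the optimality inequalities at levels $x$ and $y$ by $x-1$ and $y-1$, and add them. The quadratic terms cancel, leaving $P_y\le P_x$. This holds for any choices of minimizers, and it is immediate when $x=1$. ∎

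### B. Proof of Theorem 3

**a) Upper bound.** Put $r=\kappa^{2/(K+1)}\le\kappa$. By (1), $F_r$ is coercive, and it is continuous. Let $w_1$ minimize it, with value $F^*$.

For $x\le r$ and any $w$, (1) gives

$$P_x(w_1)\le F_x(w_1)\le\frac rxF_r(w_1)\le\frac rxF_r(w)\le\frac rxF_x(w)\le rP_x(w). \tag{10}$$

For $r<x\le\kappa$, it gives

$$P_x(w_1)\le F^*,\qquad P_x^*\ge\frac{rF^*}{x^2}\ge r^{-K}F^*.$$

Thus $w_1$ also serves every such level with $P_x^*\ge F^*/r$. The remaining levels belong to the sets

$$I_k=\{x\in(r,\kappa]:\ r^{-k}F^*\le P_x^*<r^{1-k}F^*\},\qquad2\le k\le K.$$

It suffices to find, for each nonempty $I_k$, an anchor $w_k$ with $P_x(w_k)\le r^{1-k}F^*$ on $I_k$.

If $I_k$ has a least element, choose an anchor satisfying the bound at that level. It satisfies the bound at all higher levels by (1).

Otherwise take levels in $I_k$ decreasing to $\inf I_k$, and an anchor satisfying the bound at each. These anchors are bounded, since $G\le\kappa^2P_x$. Pass to a subsequence converging to some $w_k$. Given $x\in I_k$, fix $x'\in(\inf I_k,x)$. Eventually the anchors satisfy the bound at level $x'$. Their personalized models at that level are bounded, and any limit of them solves the level-$x'$ problems at $w_k$. These limits satisfy the bound by continuity. The last inequality in (1) transfers it to $P_x(w_k)$.

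**Lower bound.** We construct a convex population. Put $b=\kappa^{1/(K+1)}$ and $\delta=1/(2K)$. If $b<4K$, the claimed bound is below one, so assume $b\ge4K$. Use the levels

$$\xi_0=1,\qquad\xi_j=b^{j+1}\quad(1\le j\le K).$$

They satisfy $\xi_K=\kappa$ and $\xi_j\le b^{2j}$.

Let $\phi_\sigma$ be the Huber function, equal to $y^2/2$ for $|y|\le\sigma$ and to $\sigma|y|-\sigma^2/2$ otherwise. Its personalized loss at level $x$, from the anchor $y$, is

$$\frac{y^2}{2x^2}\ \text{ if }|y|\le x\sigma,\qquad\sigma\big(|y|-(x-\tfrac12)\sigma\big)\ \text{ otherwise.} \tag{11}$$

Take a regular simplex of height one in $\mathbb R^K$. Its barycentric coordinates $y_0,\dots,y_K$ are affine functions with unit gradients. For each ordered pair $(i,j)$ with $i\ne j$, create a client with

$$f_{ij}(w)=\phi_{\sigma_j}(y_i(w)),\qquad\sigma_j=\frac\delta{2\xi_j},\qquad\alpha_{ij}=\xi_jb^{2-2j}.$$

This population is convex and satisfies Assumption 1.

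At vertex $i$, only the $K$ clients $(i,j)$ have nonzero loss. Consider their contributions at level $\xi_i$.

- If $j>i$, the contribution is at most $\alpha_{ij}\sigma_j\le b^{-2i}/2$.
- If $j<i$, then $\xi_i\sigma_j\ge\delta b/2\ge1$. By (11), the contribution is $\alpha_{ij}/(2\xi_i^2)=\xi_jb^{-2j}b^{-2i}/2\le b^{-2i}/2$.

Hence $P_{\xi_i}^*\le Kb^{-2i}/2$ for every $i$.

Now suppose $|y_i(w)|\ge\delta$ for some $i\ne j$. By (11), client $(i,j)$ alone gives

$$P_{\xi_j}(w)\ge\frac{\alpha_{ij}\sigma_j\delta}2=\frac{b^{2-2j}}{16K^2}>\frac{b^2}{16K^3}P_{\xi_j}^*.$$

So any anchor $a_j$ within the factor $b^2/(16K^3)$ at level $\xi_j$ has $|y_i(a_j)|<\delta$ for all $i\ne j$. Since $\sum_iy_i=1$, the matrix $(y_i(a_j))$ is strictly diagonally dominant. The points $a_0,\dots,a_K$ are therefore affinely independent, and cannot lie in the affine hull of $K$ models.

**b)** The upper bound is (10) with $r=\kappa$.

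For the lower bound, fix $\tau\in(0,1)$. Take a smooth $\varphi\ge0$ on $\mathbb R$ with $\varphi(1)=0$ and $\varphi=1/\kappa$ outside $[1-\tau,1+\tau]$. Use the loss $w^2/2$ with weight $\delta$, and the loss $\delta\varphi/2$ with weight one. The second loss has smoothness constant $O(\delta)$. Applying (1) with that constant gives, uniformly in $w$ as $\delta\to0$,

$$\frac{2G}\delta=w^2+\varphi,\qquad\frac{2P_\kappa}\delta=(1+o(1))\Big(\frac{w^2}{\kappa^2}+\varphi\Big).$$

Evaluating at $0$ and at $1$, the two optimal values are at most $1/\kappa$ and $1/\kappa^2$. If $|w-1|\le\tau$, the global ratio is at least $(1-\tau)^2\kappa$. Otherwise the personalized ratio is at least $(1-o(1))\kappa$. Let $\delta\to0$ and then $\tau\to0$.

**c)** Normalize the weights, write $\mathbb E$ for the average over clients, and put $t=\kappa-1$. Let $w$ minimize $F_\kappa$. Its personalized models are $\theta_i=w-tg_i$, where $g_i=\nabla f_i(\theta_i)$ and $\mathbb Eg=0$. For any $w'$, smoothness and convexity give

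$$G(w)\le P_\kappa(w)+\Big(t+\frac{t^2}2\Big)\mathbb E\|g\|^2,\qquad G(w')\ge P_\kappa(w)+t\,\mathbb E\|g\|^2.$$

Since $P_\kappa(w)\ge\frac12\mathbb E\|g\|^2$, the ratio is at most $1+t^2/(2t+1)=\kappa^2/(2\kappa-1)$.

Let the personalized models at $w'$ be $w'-th_i$, and put $e_i=h_i-g_i$. A convex $1$-smooth function satisfies

$$f(\theta')\ge f(\theta)+\langle\nabla f(\theta),\theta'-\theta\rangle+\tfrac12\|\nabla f(\theta')-\nabla f(\theta)\|^2.$$

Averaging and using $\mathbb Eg=0$, we obtain

$$P_\kappa(w)-P_\kappa(w')\le\mathbb E\Big[t\langle h,e\rangle-\big(t+\tfrac12\big)\|e\|^2\Big]\le\frac{t^2\,\mathbb E\|h\|^2}{4t+2}\le\frac{t^2}{2t+1}P_\kappa(w').$$

This is the same factor. ∎

## Appendix C. Extensions

### A. Proof of Theorem 4

Appendix A supplies, in the quadratic case, a population in $\mathbb R^K$ and levels $\xi_0,\dots,\xi_K$ at which any $r$-optimal anchors are affinely independent. Appendix B-B does the same in the convex case.

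The map $c\mapsto\operatorname{aff}\{D_{\xi_0}(c),\dots,D_{\xi_K}(c)\}$ is locally Lipschitz on the set of codes where these points are affinely independent. It takes values in the manifold of $K$-dimensional affine subspaces of $\mathbb R^d$, whose dimension is $(K+1)(d-K)>n$. Its image therefore has measure zero. Choose a subspace $V$ outside the image that meets the open unit ball.

Identify $V$ isometrically with $\mathbb R^K$, and extend the client losses by orthogonal projection onto $V$. Add the client $\frac L2\operatorname{dist}(\cdot,V)^2$ with weight $M$. This leaves each $P_x^*$ unchanged, and the optimal anchors lie in $V$. They form a bounded set, by (1). Translating within $V$ and rescaling $f\mapsto\tau^2f(\cdot/\tau)$ places them in the unit ball without changing any ratio.

Suppose that for every integer $M$ some code is $r$-optimal at all levels. Let $c$ be a limit point of these codes as $M\to\infty$. The added client contributes $ML\operatorname{dist}(\cdot,V)^2/(2\xi_j^2)$ at level $\xi_j$, so $D_{\xi_j}(c)\in V$. By continuity, these points are $r$-optimal for the original population. They are thus affinely independent and span $V$, contrary to the choice of $V$. ∎

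### B. Proofs of Propositions 3 and 4

For Proposition 3, the case $x=1$ is immediate. Otherwise write $\ell=\ell_{ij}$, $\theta=\theta_i^x(w)$ and $\theta'=\theta_{i,-j}^x(w)$. Adding the two optimality inequalities gives $\ell(\theta)\le\ell(\theta')$.

The objective defining $\theta'$ is $\lambda$-strongly convex, and its gradient at $\theta$ is $-\nabla\ell(\theta)/N$. Hence $\|\theta-\theta'\|\le\|\nabla\ell(\theta)\|/(\lambda N)$. Smoothness and $\|\nabla\ell\|^2\le2L\ell$ then give

$$\ell(\theta')\le\Big(1+\frac L{\lambda N}\Big)^2\ell(\theta).$$

Summing over samples and clients proves the proposition.

For Proposition 4, recall that (1) holds client by client. The upper bound in Appendix B-B uses only that the aggregate is continuous, monotone and positively homogeneous in the client losses, and that the global objective is coercive. A monotone norm has the first three properties. Coercivity follows from Assumption 1 and the equivalence of norms on $\mathbb R^m$. ∎
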